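# RESPONSE FACTORIZATION: SELF-GENERATED TARGETS MAKE WORST-CASE DEEP NETWORKS LEARNABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that plans changes to its own learning needs a model of the network it is changing. Predictions alone cannot always supply that model, because a network of fixed depth can compute a pseudorandom function. We show that the ordinary gradient update removes this obstacle. For every fixed depth, a polynomial-time procedure learns a leaky ReLU network with arbitrary weights, under an arbitrary input distribution, by training it briefly toward targets close to its own predictions. The procedure sees only scalar outputs and chooses no inputs. It reproduces the network's predictions and its response kernel exactly, outside an arbitrarily small fraction of inputs. We require only that inputs avoid activation kinks and activate some unit in each layer. The proof extracts from the responses a polynomial that factors by layer, and the factors list the hidden activation patterns. It applies even when no gradient initially reaches the lower layers. Under a standard cryptographic assumption, the same task is impossible from predictions alone, and is impossible with small training steps once the depth is superlogarithmic.

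## 1 INTRODUCTION

Recursive self-improvement asks a system to anticipate what training will do to it. The relations that determine the answer lie in hidden units, which the system uses without having described them.

Consider a network that controls an entrance by computing a secret keyed bit of each badge number. An observer can submit badge numbers and record every answer. If the bit is pseudorandom, the record does not help with the next badge (Valiant, 1984; Naor & Reingold, 2004). Now let the observer ask the network to move one answer by a minute amount. This seems to add little. Each logical gate sits on a flat part of its response, so the gradient stops at the last hidden layer and never reaches the key.

Anonymous (2027) describe such dependence on unrepresented support as *causal separation*, and ask when received effects can be turned into usable relations without labels for their causes. Their formation theorem groups a finite set of records that is already sufficient for prediction. Their self-modification theorem trains a two-layer linear network on internally generated targets, computed from weights that are already known. Neither result constructs the missing record when the support is a deep network with unknown weights.

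We use the second idea to solve the first problem. A few small steps create a path from the output to every hidden unit. Further steps mark each unit according to its state on the training inputs. The marks return in the output as coefficients of a polynomial, and factoring that polynomial separates the layers. The observer at the entrance learns to predict the keyed bit in polynomial time.

Cryptanalytic extraction also recovers hidden structure, by choosing inputs at which a single unit switches (Carlini et al., 2020; Canales-Martínez et al., 2024). Those methods depend on favorable geometry. The example above shows that no method based on predictions can work for all weights. Our guarantee has no rank, width-ordering, or genericity condition. Appendix E gives a fuller comparison.

**Contributions.**

- **Response factorization (C1).** From runs of logarithmically many gradient steps, we recover a polynomial-size list containing the activation patterns of all hidden layers on any given sample of regular inputs (Section 3).
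- **Worst-case self-representation (C2).** At every fixed depth, we learn the predictions and the response kernel in polynomial time, for arbitrary weights and an arbitrary distribution on regular inputs (Section 2).
- **Limits of self-representation (C3).** Under a standard cryptographic assumption, training cannot be replaced by prediction queries, and the result cannot extend to superlogarithmic depth (Section 4).

## 2 Self-Representation Through the Original Update

### 2.1 The network and its permitted encounters

Fix a number of hidden layers $L\ge1$ and a rational slope $\alpha\in(0,1)$. Let $\sigma(z)=\max(z,\alpha z)$. For $x\in[0,1]^d$, put

$$h^0=(x,1),\qquad z^1=W_1h^0,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=W_{l+1}h^l+b_{l+1}\quad(1\le l\le L).$$

The scalar output is $f_\theta(x)=z^{L+1}$, where $\theta$ collects all weights and biases. Training is one step of gradient descent on half squared loss, with a fixed learning rate $\eta>0$:

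$$\theta^+=\theta+\eta\,\big(y-f_\theta(x)\big)\nabla_\theta f_\theta(x).\tag{1}$$

The *response kernel* $K_\theta(x,x')=\langle\nabla_\theta f_\theta(x),\nabla_\theta f_\theta(x')\rangle$ gives the first-order effect of learning at one input on the prediction at another (Jacot et al., 2018).

An input is *regular* if, at the initial weights, no hidden preactivation is zero and each hidden layer has at least one positive preactivation. Let $\mu$ be any distribution on regular inputs. All data are rational. A number $N\ge2$ bounds $d$, the widths, and the bit lengths of $\theta$, of $\eta$, and of each input in the support of $\mu$.

The learner knows $L,\alpha,\eta,d,N$ and has four operations:

1. Draw an input from $\mu$.
2. Read the current prediction at a drawn input to within $2^{-b}$, at cost $b$. Any answer within this tolerance is allowed.
3. Apply Equation 1 at a drawn input, with a target of its choice.
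4. Reset the network to its initial weights.

A *run* is the sequence of steps between two resets. The learner is *$\rho$-gentle* if the quantities $\eta|y-f(x)|$ sum to at most $\rho$ in every run. For small $\rho$, every target is a small displacement of the network's own prediction.

### 2.2 What the system can form

Our main result is Theorem 7. For any $\varepsilon,\zeta,\rho\in(0,1)$, a $\rho$-gentle learner runs in time polynomial in $N$, $1/\varepsilon$, $\log(1/\zeta)$, and $\log(1/\rho)$. It outputs programs $\widehat f$ and $\widehat K$ that make no further use of the network. With probability at least $1-\zeta$, there is a set $G$ such that

$$\mu(G)\ge1-\varepsilon,\qquad \widehat f(x)=f_\theta(x),\qquad \widehat K(x,x')=K_\theta(x,x')\qquad(x,x'\in G).\tag{2}$$

The network may contain duplicated units, exact cancellations, and zero weight matrices. The distribution may be concentrated on Boolean inputs, far from every switching surface.

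## 3 From Small Returns to Hidden Causes

### 3.1 Small steps determine large ones

For a regular input $x$, let $D_l(x)$ be the diagonal matrix of slopes of $\sigma$ in layer $l$ at the initial weights. Replacing $h^l=\sigma(z^l)$ by $h^l=D_l(x)z^l$ gives the *frozen network*. Its output $F_x(\vartheta)$ is a polynomial in the parameters $\vartheta$. A *frozen step* of size $u$ is

$$T_{x,u}(\vartheta)=\vartheta+u\nabla F_x(\vartheta).$$

Small real steps are frozen steps. The output after a short run is therefore a polynomial in the step sizes. Interpolation tells the learner what the frozen network would do after arbitrarily large steps, although the real network never takes them (Appendix A.1).

### 3.2 A response that factors by layer

Fix sample inputs $x_1,\dots,x_M$. The *pattern* of unit $j$ in layer $l$ is the vector $a^l_j\in\{0,1\}^M$ whose $i$th entry is one when that unit has negative preactivation at $x_i$. Write $\delta^l=\partial F_x/\partial z^l$. At a state $\vartheta$ of the frozen network, let $w^l_j=h^l_j\delta^l_j$, evaluated at $x_1$. Define

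$$P(t_1,\dots,t_M)=\prod_{l=1}^LP_l(t),\qquad P_l(t)=\sum_jw^l_j\,t^{a^l_j},\qquad t^a=\prod_it_i^{a_i}.\tag{3}$$

A very large frozen step makes every weight matrix rank one, to leading order. Each unit then has one incoming and one outgoing coefficient, with product $w^l_j$. Another large step at $x_i$ exchanges the two coefficients and multiplies both by the unit's slope at $x_i$. A sequence of large steps therefore evaluates $P$ at powers of $\alpha$ (Appendix A.2).

Only logarithmically many steps are affordable, since the degree of the response can grow geometrically. We prove that these evaluations determine $P$. Its factors give the patterns (Appendix C.1).

### 3.3 Opening a blocked network

Equation 3 is useless if its coefficients vanish or cancel. In the entrance example, all coefficients below the last hidden layer are zero.

We prove that $O(\log N)$ random frozen steps at one input remove all the cancellations that matter, for every network (Appendix B). The argument has three parts. Line searches first raise the output to a constant fraction of the largest value allowed by the parameter norm. A persistent cancellation would then conserve a weighted norm of one layer while gradient ascent forces that layer to grow. Finally, a sum-of-squares identity extends nonvanishing from whole layers to arbitrary sets of units.

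### 3.4 Reconstruction and generalization

The recovered patterns supply labels for the hidden causes. Given the earlier layers' patterns, each new pattern is a halfspace in known features, so linear programming extends it to fresh inputs. The prediction and its parameter gradient are linear in the final features. A counting argument then gives Equation 2 (Appendix C.2).

## 4 What Predictions and Depth Can Conceal

Suppose threshold circuits of fixed depth can compute pseudorandom functions. Theorem 8 gives two limits.

First, some networks covered by Equation 2 cannot be learned in polynomial time from predictions, even exact predictions at freely chosen inputs. The update rule therefore exposes relations that no efficient observer can infer from the function.

Second, a network can be shielded by appending layers that repeatedly restore its output bit. Gentle training opens these layers, but the size of the backward signal is squared every two layers. After $2k$ layers it is $O(2^{-2^k})$. At superlogarithmic depth, no polynomial-time gentle learner can detect it.

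## 5 Discussion and Conclusion

Self-generated targets were introduced as a way to change a learner. They also let a system examine one. At fixed depth, they turn a cryptographically hard learning problem into a polynomial-time one, and they yield an explicit model of both prediction and first-order learning response.

The result concerns computational possibility. It uses resets and polynomially many bits of precision, and its exponent grows quickly with depth. It returns a separate program and does not recover the original weights. We leave open the slope $\alpha=0$, inputs that are not regular, and depths between constant and logarithmic. The depth barrier does not cover large steps or training at chosen inputs.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## ETHICS STATEMENT

The procedure can be viewed as model extraction through fine-tuning. Its precision requirements far exceed ordinary floating-point arithmetic.

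## REPRODUCIBILITY STATEMENT

All results are analytical. The appendices contain the proofs and state the external theorems they use.

## REFERENCES

D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *Journal of Computer and System Sciences*, 75(1), 2009.

Anonymous. Causal separation: A theory of representation and recursive self-improvement. Submitted to *ICLR*, 2027.

M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. In *STOC*, 1988.

B. Biswas et al. Extraction meets distillation: Cryptanalytic techniques to recover parameters from a deep neural network. arXiv:2610.33671, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

D. Boneh, R. DeMillo, and R. Lipton. On the importance of checking cryptographic protocols for faults. In *EUROCRYPT*, 1997.

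I. Canales-Martínez et al. Polynomial time cryptanalytic extraction of neural network models. In *EUROCRYPT*, 2024.

N. Carlini, M. Jagielski, and I. Mironov. Cryptanalytic extraction of neural network models. In *CRYPTO*, 2020.

S. Chen, A. Klivans, and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. In *NeurIPS*, 2021.

S. Chen, A. Gollakota, A. Klivans, and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In *NeurIPS*, 2022.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

H. M. Möller and B. Buchberger. The construction of multivariate polynomials with preassigned zeros. In *EUROCAM*, 1982.

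M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2), 2004.

R. Rivest and R. Sloan. A formal model of hierarchical concept learning. *Information and Computation*, 114(1), 1994.

S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron, and N. Dym. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.

A. Saxe, S. Sodhani, and S. Lewallen. The neural race reduction: Dynamics of abstraction in gated networks. In *ICML*, 2022.

J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 1980.

L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

I. Volkovich. Deterministically factoring sparse polynomials into multilinear factors and sums of univariate polynomials. In *APPROX/RANDOM*, pp. 943–958, 2015.

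Q. Wang. Fiber fingerprints of hidden learning-state dynamics. arXiv:2608.15976, 2026.

R. Zippel. Probabilistic algorithms for sparse polynomials. In *EUROSAM*, 1979.

## A Measuring the response polynomial

In Appendices A–C, constants and exponents of polynomial bounds depend only on $L$ and $\alpha$. Norms are Euclidean. For a multi-index $m$, $|m|$ is the sum of its entries. In the frozen network,

$$\delta^{L+1}=1,\qquad\delta^l=D_lW_{l+1}^\top\delta^{l+1},\qquad\nabla_{W_l}F=\delta^l(h^{l-1})^\top,\qquad\nabla_{b_l}F=\delta^l.\tag{4}$$

### A.1 Extrapolation from gentle runs

**Lemma 1 (Frozen runs are computable).** *Let $x'_1,\dots,x'_k,x$ be drawn inputs, with $k=O(\log N)$, and let $u_1,\dots,u_k$ be rational. A $\rho$-gentle learner can compute*

$$F_x\big(T_{x'_k,u_k}\circ\cdots\circ T_{x'_1,u_1}(\theta)\big)$$

*exactly, using runs of $k$ steps. The time is polynomial in $N$, $\log(1/\rho)$, and the bit lengths of the $u_t$.*

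*Proof.* Replace each $u_t$ by $\tau u_t$. Every parameter, preactivation, and output along the frozen run is a polynomial in $\tau$. One step is a polynomial map of bounded degree, with polynomially many terms per coordinate. Write all coordinates over a common denominator. A step then multiplies degrees and coefficient bit lengths by at most a constant and adds a polynomial amount. After $O(\log N)$ steps, both have known polynomial bounds.

At $\tau=0$, the hidden preactivations are nonzero rationals. They keep their signs for $|\tau|\le2^{-b}$, where $b$ is a known polynomial. Enlarge $b$ so that $2^{-b}\sum_t|u_t|\le\rho$. For such $\tau$, the real steps with targets $y_t=f(x'_t)+\tau u_t/\eta$ coincide with the frozen steps. Here $f$ denotes the current prediction.

For $\tau$ of polynomial bit length, each prediction is a rational of polynomial bit length. Continued fractions recover it exactly from polynomially many bits. Run the experiment at more values of $\tau$ than the degree, interpolate, and evaluate at $\tau=1$. □

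### A.2 Leading terms

Let $F^\circ_x$ be the part of $F_x$ of degree $L+1$. It is the frozen network with $b_2,\dots,b_{L+1}$ removed. If $\vartheta(s)=s^e\Omega+O(s^{e-1})$ as $s\to\infty$, with $e\ge1$, then

$$F_x(\vartheta(s))=s^{(L+1)e}\big(F^\circ_x(\Omega)+O(1/s)\big),\qquad\nabla F_x(\vartheta(s))=s^{Le}\big(\nabla F^\circ_x(\Omega)+O(1/s)\big).\tag{5}$$

Call a state *rank one* if $W_l=\beta_l\,p^l(q^{l-1})^\top$ for $1\le l\le L+1$, with $p^{L+1}=1$. For such a state, put

$$\beta=\prod_l\beta_l,\qquad\varphi_0(x)=\langle q^0,(x,1)\rangle,\qquad\varphi_l(x)=\langle q^l,D_l(x)p^l\rangle,\qquad\Phi(x)=\prod_{l=1}^L\varphi_l(x).$$

**Lemma 2 (Exchange rule).** *At a rank-one state, $F^\circ_x=\beta\varphi_0(x)\Phi(x)$. The vector $\nabla F^\circ_x$ is again a rank-one state, given by*

$$(p^l,q^l)\leftarrow\big(D_l(x)q^l,\;D_l(x)p^l\big)\quad(1\le l\le L),\qquad q^0\leftarrow(x,1),\qquad\beta\leftarrow(\beta\varphi_0(x))^L\,\Phi(x)^{L-1}.$$

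*Proof.* In the network $F^\circ_x$, induction gives, for $1\le l\le L$,

$$h^l=\Big(\prod_{r\le l}\beta_r\prod_{r<l}\varphi_r\Big)D_lp^l,\qquad\delta^l=\Big(\prod_{r>l}\beta_r\prod_{r>l}\varphi_r\Big)D_lq^l.\tag{6}$$

The value and the new vectors follow from Equation 4. The scalar in $\nabla_{W_l}F^\circ_x$ contains every $\beta_r$ with $r\ne l$ and every $\varphi_r$ with $r\notin\{l-1,l\}$. In the product over $l$, each $\beta_r$ and $\varphi_0$ occur $L$ times. Each other $\varphi_r$ occurs $L-1$ times. □

Set $J=L\lceil\log_2((L+1)N^L)\rceil$. For a hidden layer $l$ and a vector $\gamma$, define a polynomial in the state by

$$Q_{l,\gamma}=\sum_j\gamma_jh^l_j\delta^l_j,$$

evaluated at the input $x_1$. A state is *open* if $Q_{l,\gamma}\ne0$ for every hidden layer $l$ and every nonzero $\gamma$ with entries in $\{0,1,\alpha,\dots,\alpha^{2J+1}\}$. Write $\mathbf 1_i$ for the $i$th unit vector, and $\alpha^m=(\alpha^{m_1},\dots,\alpha^{m_M})$.

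**Proposition 3 (Evaluation of the product).** *Suppose $O(\log N)$ known frozen steps, with sizes of polynomial bit length, lead from $\theta$ to an open state $\vartheta$. Let $P$ be given by Equation 3 at $\vartheta$. For every $m\in\mathbb Z_{\ge0}^M$ with $|m|\le J$, a gentle learner can compute $P(\alpha^{2m+\mathbf 1_1})$ in polynomial time.*

*Proof.* From $\vartheta$, take one frozen step at $x_1$ and then $m_i$ steps at each $x_i$, all of size $s$. By Equation 5, the state after $t\ge1$ of these steps is $s^{e_t}\Omega_t+O(s^{e_t-1})$. Here $e_1=1$ and $\Omega_1=\nabla F_{x_1}(\vartheta)$. If the next input is $x$, then $e_{t+1}=Le_t+1$ and $\Omega_{t+1}=\nabla F^\circ_x(\Omega_t)$.

Thus $F^\circ_{x_i}(\Omega_t)$ is the coefficient of $s^{(L+1)e_t}$ in the output at $x_i$. Lemma 1 and interpolation in $s$ compute it.

The state $\Omega_1$ is rank one, with $p^l=\delta^l$, $q^l=h^l$, and $\beta=1$. After further steps with multiplicities $m'$, Lemma 2 gives $p^l_jq^l_j=w^l_j\alpha^{2\langle m',a^l_j\rangle}$. Hence

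$$\varphi_l(x_i)=P_l(\alpha^{2m'+\mathbf 1_i}),$$

which is nonzero by openness. The factor $\varphi_0$ is a known inner product. It is at least one because the inputs are nonnegative.

Whenever $\beta$ is known and nonzero, dividing $F^\circ_{x_i}$ by $\beta\varphi_0(x_i)$ gives $\Phi(x_i)$. Lemma 2 then gives the next value of $\beta$, again nonzero. After the last step, $\Phi(x_1)$ is the required value. There are $O(\log N)$ steps, so all bit lengths remain polynomial. □

## B Every network can be opened

All steps in this appendix use one input. A polynomial in the state, evaluated after $k$ steps, is a polynomial in the step sizes. To show that it is nonzero, it suffices to find one real sequence of steps where it does not vanish. Steps of size zero are allowed, so shorter sequences can be padded. The sequences constructed below are only witnesses, and the learner does not need to find them.

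### B.1 Removing cancellation in whole layers

Write $Q_l=\langle h^l,D_l\delta^l\rangle$.

**Lemma 4 (Opening the layers).** *Consider a frozen network with $L\ge0$ hidden layers, slopes in $\{1,\alpha\}$, and any rational input $h^0=(x,1)$. Suppose its parameters and input have bit length at most $N$, and every vector $h^l$ is nonzero. Then some sequence of $O(\log N)$ real frozen steps reaches a state with $Q_1\cdots Q_L\ne0$.*

*Proof.* We use induction on $L$. The case $L=0$ is empty. Below, $c$ and $C$ denote positive constants.

*Step 1: reach the first layer.* The layers above the first form a network of depth $L-1$ with input $(h^1,1)$. Let $k'=O(\log N)$ be the bound given by induction for that network.

Suppose $\delta^1=0$ at every state reachable in $k'+1$ steps. Then $W_1$ and $h^1$ never change, and the upper network performs its own frozen steps. It can therefore reach $Q_2\cdots Q_L\ne0$ in $k'$ steps. Take one more step, of size $s$. By Equation 4, the coefficient of $s^L$ in $\delta^1$ is $Q_2\cdots Q_L\,D_1h^1\ne0$, a contradiction.

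So some coordinate of $\delta^1$ is a nonzero polynomial in $k'+1$ step sizes, of degree $\operatorname{poly}(N)$. It is nonzero at an integer point with entries at most that degree. This gives a reachable state $\theta_0$ of bit length $\operatorname{poly}(N)$ with $\delta^1\ne0$.

At $\theta_0$, the derivative $\dot h^l$ of each hidden activation vector along $\nabla F$ is nonzero. Indeed, the chain rule shows that $\langle D_l^{-1}\delta^l,\dot h^l\rangle$ is the squared norm of the gradient in layers $1,\dots,l$. This is at least $|\delta^1|^2$.

*Step 2: make the output large relative to the parameters.* We use an elementary fact. Given at most $L+1$ vector-valued polynomials $Y_i$ of degree at most $L+1$, some $t\in[0,1]$ satisfies

$$|Y_i(t)|\ge c\max\{|Y_i(0)|,|Y_i'(0)|\}\quad\text{for all }i.\tag{7}$$

To see this, discard any $i$ whose right side is zero. Project $Y_i$ onto the direction of the longer of the two vectors, and normalize the projection to have supremum one on $[0,1]$. By compactness, the product of the normalized polynomials has supremum at least a constant. At a maximizing point, each factor is at least that constant in absolute value. Equivalence of norms on polynomials of bounded degree gives Equation 7.

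Choose $R_0=2^{\operatorname{poly}(N)}$ large enough that $|\theta_0|\le R_0$, $|h^0|\le R_0^{1/4}$, and $|\dot h^l|/|\nabla F|\ge R_0^{-1/4}$ at $\theta_0$. We may also take $R_0$ larger than any required constant. The output bias ensures $|\nabla F|\ge1$ everywhere. Put $R_k=2^kR_0$ and

$$\theta_{k+1}=\theta_k+tR_k\,\frac{\nabla F(\theta_k)}{|\nabla F(\theta_k)|},$$

where $t$ is given by Equation 7 for $F,h^1,\dots,h^L$ along this segment. Then $|\theta_k|\le R_k$ and

$$|F(\theta_{k+1})|\ge cR_k|\nabla F(\theta_k)|,\qquad|h^l(\theta_{k+1})|\ge c^{k+1}R_0^{3/4}\quad(1\le l\le L).\tag{8}$$

For $1\le k\le C\log\log R_0$, it follows that $|h^l(\theta_k)|\ge R_k^{1/2}$ and $|F(\theta_k)|\ge|h^0|$. Define

$$\xi_k=\frac{|F(\theta_k)|}{|h^0|R_k^{L+1}},\qquad\chi=\frac1{2L+2}.$$

In this range of $k$, we have $R_k^{-(L+1)}\le\xi_k\le C$. We claim that

$$|\nabla F(\theta_k)|\ge c\,|h^0|R_k^L\,\xi_k^{1-\chi}.\tag{9}$$

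Drop the index $k$. If some $r\ge2$ has $|\delta^r|\ge|F|/(2LR)$, then

$$|\nabla F|\ge|\delta^r||h^{r-1}|\ge|h^0|R^L\,\xi R^{1/2}/(2L).$$

Equation 9 follows because $R^{1/2}\ge\xi^{-\chi}$. Otherwise, use the identity

$$F=\langle D_l^{-1}\delta^l,h^l\rangle+\sum_{r>l}\langle\delta^r,b_r\rangle\qquad(1\le l\le L).$$

The sum has absolute value at most $|F|/2$, so $|\delta^l||h^l|\ge\alpha|F|/2$. Therefore

$$|\nabla F|^{L+1}\ge\prod_{l=1}^{L+1}|\delta^l||h^{l-1}|\ge|h^0|\,(\alpha|F|/2)^L.$$

This gives $|\nabla F|\ge c|h^0|R^L\xi^{1-2\chi}$, and Equation 9 follows from $\xi\le C$.

Equations 8 and 9 yield $\xi_{k+1}\ge c\,\xi_k^{1-\chi}$. Since $\log(1/\xi_1)=O(\log R_0)$, after $k=O(\log\log R_0)=O(\log N)$ steps we have $\xi_k\ge c_1$ for a constant $c_1>0$.

*Step 3: rule out a persistent cancellation.* Put $R=R_k$ and

$$\Psi(\omega)=\pm\frac{F(R\omega)}{|h^0|R^{L+1}},\qquad\omega^0=\theta_k/R.$$

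Choose the sign so that $\Psi(\omega^0)\ge c_1$. We have $|\omega^0|\le1$. Gradient steps for $\Psi$ are rescaled frozen steps.

Let $\omega_r$ be the block holding the weights and biases of layer $r$. The function $\Psi$ is a sum of $L+1$ multilinear forms in some of these blocks. One involves all blocks and has norm at most one. The others start at a bias and have norm at most $1/R$. On a ball of constant radius, $\Psi$ and its first two derivatives are therefore bounded by constants, and

$$\langle\omega_r,\nabla_r\Psi\rangle=\Psi+O(1/R)\qquad(1\le r\le L+1).\tag{10}$$

Fix a hidden layer $l$ and set

$$S(\omega)=\sum_j(D_l)_{jj}^2\,|\text{row }j\text{ of }\omega_l|^2.$$

Then $\alpha^2|\omega_l|^2\le S\le|\omega_l|^2$. The inner product of row $j$ with the gradient of $F$ in that row is $z^l_j\delta^l_j$. So the derivative of $S$ along $\nabla\Psi$ is a multiple of $\sum_j(D_l)_{jj}^2z^l_j\delta^l_j=Q_l(R\omega)$.

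Take steps $\omega^{t+1}=\omega^t+v\nabla\Psi(\omega^t)$ with a small constant $v>0$. Stop when $A_t=2v\sum_{i<t}\Psi(\omega^i)$ first reaches $3/\alpha^2$. Suppose $Q_l$ vanishes at every state visited.

While the iterates lie in the ball $|\omega|^2\le(L+1)(3+3/\alpha^2)$, the value of $\Psi$ does not decrease. There are therefore $O(1/v)$ such steps. Summing the one-step changes and using Equation 10 gives

$$|\omega^t_r|^2=|\omega^0_r|^2+A_t+O(v+1/R),\qquad S(\omega^t)\le1+O(v).$$

For small $v$ and large $R$, the first identity keeps the iterates in the ball up to and including the stopping time. At that time,

$$3-O(v+1/R)\le\alpha^2|\omega_l^t|^2\le S(\omega^t)\le1+O(v),$$

which is impossible.

Hence each $Q_l$ is a nonzero polynomial in $O(\log N)$ step sizes. So is their product. □

### B.2 Removing cancellation in every set of units

**Proposition 5 (Random steps give an open state).** *There is $k=O(\log N)$ with the following property. For every network, every regular input $x_1$, every hidden layer $l$, and every nonzero $\gamma\ge0$, the value of $Q_{l,\gamma}$ after $k$ frozen steps at $x_1$ is a nonzero polynomial in the step sizes. Independent uniform integer step sizes with $\operatorname{poly}(N)+\log_2(1/\zeta)$ bits reach an open state with probability at least $1-\zeta/2$.*

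*Proof.* Every coordinate of every hidden $h^l$ is nonzero at $\theta$, so it is a nonzero polynomial in the step sizes. Together with Lemma 4, this gives a reachable state $\vartheta$ where all these coordinates and all $Q_l$ are nonzero.

The state $\Omega=\nabla F(\vartheta)$ is rank one, with $p^l=\delta^l$, $q^l=h^l$, $\varphi_0=|h^0|^2$, and $\varphi_l=Q_l(\vartheta)\ne0$. Let $\bar h^l$ and $\bar\delta^l$ be the forward and backward vectors of $F^\circ$ at $\Omega$. By Equation 6, they are nonzero multiples of $D_lp^l$ and $D_lq^l$. In particular, $\bar h^l\ne0$, and no coordinate of $\bar\delta^l$ vanishes.

Differentiate along $\nabla F^\circ(\Omega)$. The range of $W_l$ is spanned by $p^l$, and the range of $W_{l+1}^\top$ by $q^l$. So, for some scalars $\lambda,\lambda'$,

$$\dot{\bar h}^l=|\bar h^{l-1}|^2D_l\bar\delta^l+\lambda\bar h^l,\qquad\dot{\bar\delta}^l=|\bar\delta^{l+1}|^2D_l\bar h^l+\lambda'\bar\delta^l.$$

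Let $Q^\circ=\sum_j\gamma_j\bar h^l_j\bar\delta^l_j$, which is the part of $Q_{l,\gamma}$ of degree $L+1$. Then

$$\dot Q^\circ=(\lambda+\lambda')Q^\circ+\sum_j\gamma_j(D_l)_{jj}\Big(|\bar h^{l-1}|^2(\bar\delta^l_j)^2+|\bar\delta^{l+1}|^2(\bar h^l_j)^2\Big).$$

The sum is positive, so $Q^\circ$ and $\dot Q^\circ$ cannot both vanish. Choose $v$ such that $Q^\circ(\Omega')\ne0$ at $\Omega'=\Omega+v\nabla F^\circ(\Omega)$.

By Equation 5, two steps of sizes $s$ and $vs^{1-L}$ take $\vartheta$ to $s\Omega'+O(1)$. There $Q_{l,\gamma}=s^{L+1}Q^\circ(\Omega')+O(s^L)$, which is nonzero for large $s$. This proves the first claim.

Openness concerns at most $L(2J+3)^N$ polynomials, each of degree at most $(L+1)^{k+1}$. A nonzero polynomial of degree $e$ vanishes with probability at most $e/H$ when its variables are independent and uniform on $H$ values (Schwartz, 1980; Zippel, 1979). A union bound proves the second claim. □

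## C Formation of the representation

### C.1 Recovering the hidden patterns

We use the following theorem of Volkovich (2015). Suppose a nonzero polynomial over $\mathbb Q$ is a product of multilinear polynomials and is given by its list of monomials. Its irreducible factorization can be computed in time polynomial in the number of variables, the degree, the number of monomials, and the coefficient bit length.

We also use one elementary fact. The irreducible factors of a multilinear polynomial involve disjoint sets of variables. Its set of exponent vectors is therefore the sumset of theirs, and its number of terms is the product of theirs.

**Proposition 6 (A short list of pattern systems).** *Under the hypothesis of Proposition 3, a gentle learner can compute in polynomial time a list of tuples $(\mathcal A_1,\dots,\mathcal A_L)$, where each $\mathcal A_l\subseteq\{0,1\}^M$ has at most $N$ elements. In one tuple, every $\mathcal A_l$ is exactly the set of patterns in layer $l$.*

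*Proof.* Let $P^{(i)}$ and $P^{(i)}_l$ be obtained by setting $t_{i+1}=\dots=t_M=1$. By openness, no nonempty sum of coefficients $w^l_j$ in one layer vanishes. The exponent vectors of $P_l^{(i)}$ are therefore exactly the length-$i$ prefixes of the patterns in layer $l$.

Let $E_i$ be the sumset of these $L$ sets. It has at most $N^L$ elements and contains every exponent vector of $P^{(i)}$. It is also the sumset of the exponent sets of the irreducible factors of $P^{(i)}$, counted with multiplicity. Factoring $P^{(i)}$ thus computes $E_i$, even if terms cancel in the product.

We compute $P^{(i+1)}$ from $E_i$, starting with the one-point set $E_0$. Its exponents lie in $E=E_i\times\{0,\dots,L\}$. For $m$ supported on the first $i+1$ coordinates, with $|m|\le J$, Proposition 3 supplies

$$\sum_{a\in E}y_a\,\alpha^{2\langle m,a\rangle},\qquad y_a=\alpha^{a_1}\cdot\big(\text{coefficient of }t^a\text{ in }P^{(i+1)}\big).$$

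We claim that the functions $a\mapsto\alpha^{2\langle m,a\rangle}$ with $|m|\le J$ span $\mathbb R^E$. Take any nonzero vector in $\mathbb R^E$. If its support has more than one point, choose a coordinate that is not constant on the support. Keep only the points where that coordinate takes its least frequent value. This removes at least half of the points. After at most $\log_2|E|$ repetitions, one point remains.

The indicator of each condition on a coordinate $a_r$ is a polynomial of degree at most $L$ in $\alpha^{2a_r}$. The product of these indicators lies in the stated span and has nonzero inner product with the chosen vector. This proves the claim.

A basis is found one degree at a time. Multiply the current basis functions by each $\alpha^{2a_r}$, add the products to the list, and keep a maximal independent subset. Evaluating the resulting $|E|$ sums and solving a linear system gives $P^{(i+1)}$. After $M$ stages, we have $P$ and its factorization.

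At each $x_i$, some unit in layer $l$ has positive preactivation. Hence no variable divides $P_l$, and each of its irreducible factors has at least two terms. Since $P_l$ has at most $N$ terms, it has at most $\log_2N$ irreducible factors.

There are therefore at most $L^{L\log_2N}=\operatorname{poly}(N)$ ways to assign the factors of $P$ to the $L$ layers. Keep the assignments for which each layer's product is multilinear with at most $N$ terms, and list the exponent sets of these products. By unique factorization, one assignment gives $P_1,\dots,P_L$ up to nonzero scalars. □

### C.2 Extension to fresh inputs

**Theorem 7 (Worst-case self-representation).** *Fix $L\ge1$ and a rational $\alpha\in(0,1)$. There is a randomized learner with the following guarantee, for every network and distribution in Section 2.1 and all $\varepsilon,\zeta,\rho\in(0,1)$. The learner is $\rho$-gentle, each run has $O(\log N)$ steps, and the total time is polynomial in $N$, $1/\varepsilon$, $\log(1/\zeta)$, and $\log(1/\rho)$. With probability at least $1-\zeta$, it outputs polynomial-time programs $\widehat f,\widehat K$, with no access to the network, that satisfy Equation 2.*

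*Proof.* Draw $x_1,\dots,x_M$, with $M$ chosen below. Choose random opening steps by Proposition 5, and compute the list in Proposition 6. If the state is not open, a time limit stops the computation. This event has probability at most $\zeta/2$.

Measure each $f_\theta(x_i)$ and each $K_\theta(x_i,x_j)$. The latter is the coefficient of $u$ in $F_{x_i}(T_{x_j,u}\theta)$, so Lemma 1 computes it. Write $Y(x)=(f_\theta(x),\nabla_\theta f_\theta(x))$.

Consider feature maps of the form

$$\psi^0(x)=(x,1),\qquad g^l_j(x)=\mathbf 1\{\langle v^l_j,\psi^{l-1}(x)\rangle<0\},\qquad\psi^l=\psi^{l-1}\otimes(1,g^l_1,\dots,g^l_N).$$

The final map $\psi=\psi^L$ has dimension at most $\nu=(N+1)^{L+1}$.

For each listed tuple, repeat patterns until every layer has $N$ of them. Proceed upward through the layers. For each pattern, use linear programming to find $v^l_j$ with $\langle v^l_j,\psi^{l-1}(x_i)\rangle\le-1$ where the pattern is one, and $\ge1$ where it is zero. Accept the tuple if all these programs are feasible and

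$$\sum_i\lambda_i\psi(x_i)=0\quad\Longrightarrow\quad\sum_i\lambda_iY(x_i)=0.\tag{11}$$

This can be tested on a basis of the relations on the left, because $|\sum_i\lambda_i\nabla f_\theta(x_i)|^2=\sum_{i,j}\lambda_i\lambda_jK_\theta(x_i,x_j)$.

The true tuple is accepted. On the sample, each slope in layer $l$ equals $1-(1-\alpha)g^l_j$ for some $j$. Induction shows that, at every parameter value, the frozen preactivation $z^l$ is linear in $\psi^{l-1}$ on the sample. At $\theta$, the hidden preactivations are nonzero, so rescaling them solves the linear programs. Also $F_{x_i}(\vartheta)$ is linear in $\psi(x_i)$ for every $\vartheta$. Evaluating and differentiating at $\theta$ gives Equation 11.

Take any accepted tuple. For a new input $x$, solve $\psi(x)=\sum_i\lambda_i(x)\psi(x_i)$, and use $\lambda(x)=0$ if there is no solution. Output

$$\widehat f(x)=\sum_i\lambda_i(x)f_\theta(x_i),\qquad\widehat K(x,x')=\sum_{i,j}\lambda_i(x)\lambda_j(x')K_\theta(x_i,x_j).$$

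Let $U$ be the span of the vectors $(\psi(x_i),Y(x_i))$. By Equation 11, $\dim U\le\nu$. Let $G$ be the set of regular inputs with $(\psi(x),Y(x))\in U$. For $x\in G$, Equation 11 shows that every solution $\lambda(x)$ satisfies $Y(x)=\sum_i\lambda_i(x)Y(x_i)$. Both equalities in Equation 2 therefore hold on $G$.

It remains to bound $\mu(G)$. Consider the class of all such sets, as the vectors $v^l_j$ and the subspace $U$ of dimension at most $\nu$ vary. This class does not depend on the sample. Let $\Pi(n)$ be the largest number of subsets it cuts out of $n$ inputs.

Once the earlier gates are fixed on $n$ inputs, each gate has at most $(n+1)^\nu$ behaviors, since it is a homogeneous halfspace in dimension at most $\nu$. Once all gates are fixed, the inputs whose vectors lie in $U$ are determined by a spanning subset of at most $\nu$ of them. Hence

$$\Pi(n)\le(n+1)^{(NL+1)\nu}.$$

For $M\ge8/\varepsilon$, the probability that some set in the class contains the whole sample but has measure below $1-\varepsilon$ is at most $2\Pi(2M)2^{-\varepsilon M/2}$ (Blumer et al., 1989). A sample size polynomial in $N$, $1/\varepsilon$, and $\log(1/\zeta)$ makes this at most $\zeta/2$. The set $G$ contains the sample, so the theorem follows. □

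## D Limits: full statement and proof

Assume there is a keyed family of functions $\{0,1\}^d\to\{0,1\}$ with two properties. No polynomial-time oracle algorithm distinguishes a random member from a random function. Each member is computed by a layered threshold circuit of fixed depth and polynomial size, with polynomially bounded integer weights. Such families exist under the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

Say that a learner *succeeds* on a network if, with probability at least $1/2$, it outputs a polynomial-time predictor that agrees with the network on at least three quarters of $\{0,1\}^d$.

**Theorem 8 (Two barriers).** *Under this assumption, let $\mu$ be uniform on $\{0,1\}^d$. Consider networks of size $N=\operatorname{poly}(d)$ for which every Boolean input is regular.*

1. *For some fixed depth, no polynomial-time learner succeeds on all these networks without training, even with exact predictions at arbitrary rational inputs.*
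2. *There is $\rho_0=\rho_0(\alpha)>0$ with the following property. Let $L(d)\le d$ be efficiently computable, with $L(d)/\log d\to\infty$. No polynomial-time $\rho_0$-gentle learner succeeds on all these networks of depth $L(d)$, with $\eta=1$.*

*Proof.* In both parts, we simulate the learner's operations in polynomial time from an oracle for the Boolean function. A successful learner then gives a distinguisher: test its predictor on fresh random inputs.

The function

$$\operatorname{clip}(t)=\frac{\sigma(t)-\sigma(t-1)-\alpha}{1-\alpha}=\min\{1,\max\{0,t\}\}$$

uses two hidden units. Replace each gate $\mathbf 1\{\langle w,y\rangle\ge b\}$ by $\operatorname{clip}(3\langle w,y\rangle-3b+2)$. On Boolean inputs, its argument is at most $-1$ or at least $2$, so neither preactivation is zero. Add a unit with constant preactivation $1$ to each layer. This gives a network $\mathcal C$ that computes the circuit and has all Boolean inputs regular.

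*Part 1.* Put $y_i=\operatorname{clip}(3x_i-1)$ and $r=\sum_i(1/2-|y_i-1/2|)$. Thus $r$ is the $\ell_1$ distance from $y$ to a nearest Boolean vector $\bar y$. Compute absolute values by $|t|=(\sigma(t)+\sigma(-t))/(1-\alpha)$, and carry $r$ through later layers as $\sigma(r+1)-1$. Let $B\ge1$ bound the circuit weights, and output

$$\operatorname{clip}\big(3\,\mathcal C(y)-1-6Br\big).$$

With a constant unit in each layer, Boolean inputs are regular and receive the circuit's value. If $r\ge1/(3B)$, the output is zero. Otherwise, the argument of each bottom gate differs from its value at $\bar y$ by less than one, so $\mathcal C(y)=\mathcal C(\bar y)$. One Boolean query therefore answers any prediction query.

*Part 2.* Append to $\mathcal C$ layers computing $y\mapsto\operatorname{clip}(3y-1)$ until the depth is $L=L(d)$. Each has preactivations $(3y-1,\,3y-2,\,1)$. Let $l_0$ be the first appended layer. For $l_0<l\le L$,

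$$W_l=pq^\top,\qquad p=(3,3,0)^\top,\qquad q=(1,-1,0)^\top/(1-\alpha).$$

On a Boolean input, the first two slopes in an appended layer are equal. Hence

$$q^\top D_lp=0.\tag{12}$$

We show by induction along a $\rho_0$-gentle run that the following conditions persist. All slopes on Boolean inputs are unchanged. The appended preactivations, and the parameters above layer $l_0$, are within $1/2$ of their initial values. The remaining parameters have moved by less than any fixed inverse polynomial in $d$. Constants $C$ below depend only on $\alpha$, and $d$ is large.

Let $\Delta_l$ be the largest value of $|\delta^l|$ so far, over all Boolean inputs. Through the next step, the parameters of a layer $l>l_0$ move by at most $C\rho_0\Delta_l$ in total. Also $\Delta_L\le C$, and $\Delta_l\le C\Delta_{l+1}$ for $l\ge l_0$. For $l_0<l<L$,

$$\delta^{l-1}=D_{l-1}W_l^\top D_lW_{l+1}^\top\delta^{l+1}.$$

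By Equation 12, this matrix product vanishes at the initial weights. Therefore $\Delta_{l-1}\le C\rho_0\Delta_{l+1}^2$. For small $\rho_0$, iteration gives

$$\Delta_{L-2j}\le C\,2^{-2^j}\qquad(L-2j\ge l_0).$$

Thus every layer above $l_0$ moves by $O(\rho_0)$. With $k=\lfloor(L-l_0)/2\rfloor$, the layers up to $l_0$ move by at most $\operatorname{poly}(d)\,2^{-2^k}$. Their preactivations obey a bound of the same form, since this part has fixed depth and polynomial weights.

Let $e_l$ be the change in $z^l$. For $l_0\le l<L$, we have $e_{l+1}=pq^\top D_le_l+O(\rho_0)$. Applying this twice and using Equation 12 gives $e_l=O(\rho_0)$, uniformly in $l$. For small $\rho_0$, the induction closes.

The simulator holds layers $1,\dots,l_0$ at their initial values. The vector $h^{l_0}$ and all later slopes then depend only on the Boolean output. It simulates the remaining layers with polynomially many bits of precision.

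A polynomial-time learner takes polynomially many steps, with targets of polynomial bit length. Each step amplifies an existing error by at most $2^{\operatorname{poly}(d)}$. The error caused by holding the lower layers fixed is therefore at most $2^{\operatorname{poly}(d)-2^k}$. Since $2^k$ exceeds every polynomial in $d$, this is below every tolerance the learner can request. Sufficient working precision controls rounding in the same way. Every simulated answer is thus a permitted answer of the real network. □

## E Scope and relation to the learning literature

### E.1 Learning hidden structure from queries

Chen et al. (2021) learn arbitrary networks with one hidden layer from chosen inputs, with error measured under the Gaussian distribution. For deeper networks, cryptanalytic methods locate switching surfaces and recover units one at a time (Carlini et al., 2020; Canales-Martínez et al., 2024). Recent work tests this approach on leaky ReLU networks (Biswas et al., 2026). Sarangi et al. (2026) reconstruct generic analytic networks when hidden activations are supplied. Theorem 7 uses a different resource, training steps, and covers networks that are provably out of reach of prediction queries.

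Wang (2026) treats future training as an experiment that separates states with equal present behavior. That work defines the resulting equivalence classes. Theorem 7 gives an efficient procedure that recovers hidden structure from such experiments. Value-injection queries (Angluin et al., 2009) and fault attacks (Boneh et al., 1997) also learn by disturbing a computation. Our learner cannot address or corrupt any internal value, and acts only through Equation 1.

### E.2 Sources of the methods

Internally generated targets, and the question of forming relations without labels for hidden causes, come from Anonymous (2027). The frozen network is a gated linear network, as studied by Saxe et al. (2022). Equation 10 is an approximate form of the balancedness identity (Du et al., 2018).

The interpolation adds one variable at a time as in Zippel (1979), uses geometric evaluation points as in Ben-Or & Tiwari (1988), and selects a basis as in Möller & Buchberger (1982). Isolating one vector with logarithmically many coordinates is a standard halving argument. Learning a circuit gate by gate from intermediate labels follows Rivest & Sloan (1994).

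Part 1 of Theorem 8 adapts known reductions. The use of pseudorandom functions goes back to Valiant (1984), and the masking of non-Boolean inputs follows Daniely & Vardi (2021) and Chen et al. (2022). We include it to show that the hard networks satisfy the hypotheses of Theorem 7.

The contributions of this paper are the layerwise factorization of training responses, the opening argument for arbitrary weights, the learning theorem they imply, and the depth barrier.
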